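\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\mathcal T}
\newcommand{\Em}{\mathcal E}
\newcommand{\one}{\mathbf 1}

\title{\LARGE \bf Discount-Free Nash Approximation in Mixing Partially Observable Markov Games with Public Actions and Nested or Independent Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing finite-window approximations of general-sum Partially Observable Markov Games (POMGs) rely on strategy-independent beliefs, which rules out signaling, and their error bounds grow with the effective horizon. We remove both restrictions for a class of finite $n$-player games. Actions are public, the hidden state consists of components with strictly positive transitions, and each component is privately observed by its own cluster of players, whose observations are nested. The class includes one-sided information, information hierarchies, and independent private types, with arbitrary rewards and with every player controlling the state. We construct a finite truncated game and show that each of its Nash equilibria lifts to a profile that uses only a public counter and the last $\ell$ stages. The normalized Nash gap is $O((\log\ell/\ell)^{1/3})$, uniformly in the discount factor. In particular, every game in the class has a uniform equilibrium payoff, supported by finite-memory strategies.
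\end{abstract}

\section{Introduction}
In a Partially Observable Markov Game (POMG), both the common and the private information of the players grow without bound. Sang and Maheshwari \cite{SM} proposed truncating both to windows of length $\ell$. They showed that equilibria of the resulting finite game are approximate Nash equilibria of the original one.

Their result leaves two issues open. The first is signaling. They assume that the belief given the common information does not depend on the strategies, and that beliefs about windows of private information forget the distant past. Strategy independence already fails when one player sees the state and acts in public. The second issue is the horizon. For a fixed discount factor $\delta$, playing an equilibrium of the first $\ell$ stages gives a normalized gap of at most $\delta^\ell$ in any game. Truncation is therefore useful mainly when $\ell$ is small compared with $1/(1-\delta)$. The normalized bound of \cite{SM} is the forgetting error divided by $1-\delta$, so it gives no guarantee for a fixed window as $\delta\to1$. This leads to the following question:
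\begin{quote}
When players can signal through their actions, does mixing of the hidden state yield approximate Nash equilibria whose memory is independent of the horizon?
\end{quote}

We prove that it does, for any number of players and arbitrary rewards, under two conditions on the primitives. Actions are public, and private observations are nested within clusters that watch separate components of the state (Assumption~\ref{ass:info}). Transition probabilities are strictly positive (Assumption~\ref{ass:mix}). We construct a finite truncated game, every Nash equilibrium of which lifts to a profile with a window of length $\ell$ and a public counter. Its gap is $O((\log\ell/\ell)^{1/3})$ for every $\delta$ (Theorem~\ref{thm:main}). Moreover, a single such profile is an approximate equilibrium after every history and for all long horizons. Hence these games have uniform equilibrium payoffs (Corollary~\ref{cor:uniform}).

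The difficulty is that strategies need not forget, even if the state does. A player may condition on an early private signal forever, and a group may use such a signal as a secret key. An opponent who remembers what happened just before the window opened knows something about that signal. The value of this knowledge need not decay as the window grows.

The proof has two parts. First, the players restart with a short \emph{silent period}, during which they open their windows at staggered times, coarse signals first. This makes older information nearly worthless (Lemma~\ref{lem:restart}). Second, silence must be enforced. We show that, whatever secrets the opponents have acquired during that period, a player can secure almost the payoff to which they can hold that player without any initial secrets (Lemma~\ref{lem:security}). The argument has the opponents invent a past, and then replace it at a hidden random time.

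\subsection{Related Works}
Strategy-independent beliefs originate in the common-information framework of \cite{NGLB}. They underlie the approximations in \cite{LZ} and in \cite{SM}, which is the closest work. Finite windows are also studied for a single agent in \cite{KY} and for potential games with decoupled dynamics in \cite{JK}. Signaling with independent private types is treated in \cite{OTT} through belief-based equilibria, and \cite{TST} examines the limits of compressing information in equilibrium. Our hypotheses neither imply nor follow from those of \cite{SM}. For example, that paper allows hidden actions and needs no counter.

Uniform equilibria are classical for irreducible games with an observed state \cite{Sobel}. With a hidden state they can fail to exist even under public signals \cite{Zil}. For zero-sum games with public signals, \cite{CLSZ} obtains the uniform value under a Doeblin condition. See \cite{Mon,WC} for multiplayer games under primitivity and weak-communication conditions. Zero-sum results with private information include Markov chain games \cite{Ren,Ney,GR} and games controlled by the better informed player \cite{GOV}. General-sum results include two players with one-sided information about a fixed state \cite{SST}, and folk theorems for Markovian types. The latter use communication together with private values, a sender--receiver structure, or identifiability conditions \cite{ET,RSV,HTV}. We are not aware of an earlier proof of Corollary~\ref{cor:uniform} for general rewards, even with two players of whom one observes the state.

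Several ingredients are borrowed. Play in blocks appears in \cite{Ney}, and enforcement by minmax threats is the usual folk theorem device. Nested information is known to give equilibrium existence in static Bayesian games \cite{JLS}. Lemma~\ref{lem:forget} is a standard filtering estimate \cite{LO}. Extracting secret correlation from private signals follows \cite{Mau,GT}. Hiding one perturbation among many stages is related to the square-root law of covert communication \cite{BGT}.

\section{Preliminaries}

\subsection{Partially Observable Markov Game}
There are $n\ge2$ players, a finite state set $\mathcal S$, a finite joint action set $\mathcal A=\prod_i\mathcal A_i$, and rewards $r_i:\mathcal S\times\mathcal A\to[0,1]$. The initial state has law $\rho_0$. At stage $t=0,1,\dots$, the state $s_t$ emits a reading $z_t\sim\Em(\cdot\mid s_t)$ in a finite set $\mathcal Z$. The observation $o_{i,t}$ of player $i$ is a function of $z_t$. The players choose $a_t$ simultaneously, and $s_{t+1}\sim\Tr(\cdot\mid s_t,a_t)$. Rewards are not observed.

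We allow part of an observation to arrive late. Before acting, player $i$ sees $h_i(o_{i,t})$ for a fixed map $h_i$. The whole of $o_{i,t}$ is seen at the end of the stage. In the usual model $h_i$ is the identity. Players have perfect recall and randomize independently.

\begin{assumption}[Information structure]\label{ass:info}
The joint action is announced at the end of each stage. The state and the reading have $M\ge1$ components, and
\begin{align*}
\Tr(s'\mid s,a)&=\textstyle\prod_{m}\Tr^m(s'^m\mid s^m,a),\\
\Em(z\mid s)&=\textstyle\prod_m\Em^m(z^m\mid s^m).
\end{align*}
The players are partitioned into $M$ clusters, some possibly empty. The members of cluster $m$ are ranked $1,\dots,n_m$. There are maps $f^m_0,\dots,f^m_{n_m}$ on $\mathcal Z^m$ such that $f^m_{k-1}$ is a function of $f^m_k$. The player $i$ of rank $k$ in cluster $m$ has observation
\[
o_{i,t}=\bigl(y_t,f^m_k(z^m_t)\bigr),\qquad
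y_t:=\bigl(f^{m'}_0(z^{m'}_t)\bigr)_{m'=1}^M .
\]
\end{assumption}

We call $f^m_k(z^m_t)$ the \emph{level-$k$ signal} of component $m$. Level $0$ is public. We discard readings that are impossible in every state, and write $e_*$ for the smallest positive entry of the kernels $\Em^m$. These kernels may have zero entries.

\begin{assumption}[Mixing]\label{ass:mix}
There is $\theta>0$ such that $\Tr^m(s'\mid s,a)\ge\theta$ for all $m,s,s',a$.
\end{assumption}

For $\delta\in[0,1)$ and a strategy profile $\pi$, define the normalized value and the Nash gap by
\begin{align*}
V_i^\delta(\pi)&:=(1-\delta)\,\E^\pi\Bigl[\sum_{t\ge0}\delta^t r_i(s_t,a_t)\Bigr],\\
\mathrm{Gap}^\delta(\pi)&:=\max_i\,\sup_{\pi_i'}\,
\bigl[V_i^\delta(\pi_i',\pi_{-i})-V_i^\delta(\pi)\bigr].
\end{align*}
The supremum ranges over all strategies, with unlimited memory.

\begin{definition}
A vector $g\in[0,1]^n$ is a \emph{uniform equilibrium payoff} if for every $\varepsilon>0$ there is a profile with the following property. In every sufficiently long finite game with average rewards, and for every $\delta$ sufficiently close to $1$, it is an $\varepsilon$-Nash equilibrium with payoffs within $\varepsilon$ of $g$.
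\end{definition}

Throughout, $C$ denotes a constant that may change from line to line. It depends only on $n$, $M$, $\theta$, $e_*$, $|\mathcal S|$ and $|\mathcal Z|$.

\subsection{Belief Representation}
Along a fixed sequence of actions, conditioning on signals preserves mixing.

\begin{lemma}\label{lem:forget}
Suppose Assumptions~\ref{ass:info}--\ref{ass:mix} hold. Fix a component $m$, a deterministic action sequence, times $t_0<t_1\le t_2$, and nonempty sets $Z_t\subseteq\mathcal Z^m$. Condition on $z^m_t\in Z_t$ for all $t_0<t\le t_2$. Then the laws of $s^m_{t_1}$ given any two values of $s^m_{t_0}$ are within $(1-\theta)^{t_1-t_0}$ in total variation.
\end{lemma}

Under strategic play, beliefs depend on the strategies but keep a product form. Fix a player $i$. Let $k(m)$ be the rank of $i$ if $i$ belongs to cluster $m$, and $0$ otherwise. What $i$ sees of component $m$ is $x^m_t:=f^m_{k(m)}(z^m_t)$.

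A member of cluster $m$ with rank $k$ is an \emph{insider} (relative to $i$) if $f^m_k$ is not a function of $f^m_{k(m)}$. An insider has $k>k(m)$ and therefore sees $x^m_t$. The observation of every other opponent is a function of $o_{i,t}$. Put
\begin{align*}
X_t&:=(o_{i,0},a_0,\dots,o_{i,t-1},a_{t-1}),\\
\omega^m_t&:=(s^m_0,z^m_0,\dots,s^m_{t-1},z^m_{t-1},s^m_t).
\end{align*}
The \emph{past} of $\omega^m_t$ consists of all its entries except $s^m_t$. Given an initial state and strategies $\pi_{-i}$, a value $x$ of $X_t$ is \emph{feasible} if it has positive probability under some strategy of $i$.

\begin{lemma}\label{lem:factor}
Suppose Assumption~\ref{ass:info} holds, and fix an initial state and $\pi_{-i}$. Given a feasible $X_t=x$, the law of $(\omega^m_t)_m$ is a product $\bigotimes_m\mu^m_x$ that does not depend on the strategy of $i$. The factor $\mu^m_x$ depends on $x$ only through $(x^m_k,y_k,a_k)_{k<t}$, which every insider of cluster $m$ knows.
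\end{lemma}

\section{Approximating Nash Equilibrium Using a Truncated Game}

\subsection{Finite-Memory Strategies}
\begin{definition}[$\ell$-window profile]
A \emph{public counter} is a variable $q_t$ with at most $(n+3)\ell$ values, such that $q_0$ is fixed and $q_{t+1}$ is a fixed function of $(q_t,a_t)$. In an \emph{$\ell$-window profile}, the mixed action of each player at stage $t$ is a fixed function of $q_t$ and of what that player has seen of stages $t-\ell+1,\dots,t$.
\end{definition}

Given $\ell$, put $c:=\theta^2e_*$ and
\begin{equation}\label{eq:param}
\begin{gathered}
H:=\lfloor\ell/2\rfloor,\qquad N:=\lceil c^{-2}\log(2MH)\rceil,\\
L:=(n+2)N .
\end{gathered}
\end{equation}
Let $\ell_0\ge4$ be such that $L\le H$ for all $\ell\ge\ell_0$. The choice of $N$ gives
\begin{equation}\label{eq:N}
(1-\theta)^N\le(1-c^2)^N\le\frac1{2MH}.
\end{equation}
For $\delta\in[0,1]$, now including $\delta=1$, the reward of a block that starts at stage $u$ is
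\[
G_{i,u}:=\sum_{t=0}^{H-1}\delta^t r_i(s_{u+t},a_{u+t}).
\]
It lies in $[0,\Lambda]$, where $\Lambda:=\sum_{t<H}\delta^t\le H$.

\subsection{Constructing the Truncated Game}
Fix any state $s^\circ$ and joint action $a^\circ$. Player $i$ is \emph{silent} when playing $a_i^\circ$.

\begin{definition}[Truncated game]
The game $\mathcal G^\delta_\ell$ starts at $s^\circ$ and lasts $L+H$ stages. In stages $0,\dots,L-1$ the joint action is forced to be $a^\circ$. A player entitled to a level-$k$ signal receives it only at stages $t\ge(k+1)N$. We call these the \emph{retained} signals. From stage $L$ on, actions and information are as in the POMG. The payoff of player $i$ is $G_{i,L}$.
\end{definition}

This is a finite game with perfect recall, so it has a Nash equilibrium $\sigma$ in behavioral strategies. Let $v_i$ denote its payoffs. We regard $\sigma$ as a profile in the POMG that is silent for $L$ stages, ignores the signals that are not retained, and is silent again after stage $L+H-1$.

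For each player $i$ we also use the $H$-stage minmax problem
\begin{equation}\label{eq:W}
W_i:=\min_{\pi_{-i}}\ \max_{s_0\in\mathcal S}\ \max_{\pi_i}\ \E^{\pi}_{s_0}[G_{i,0}].
\end{equation}
Here the opponents randomize independently and start with no information. The minimum is attained by compactness. Fix a minimizer $\pi^{(i)}_{-i}$.

\begin{definition}[Lifted profile]
The profile $\mathcal L(\sigma)$ repeats the following \emph{cycle}, using only data from the current cycle.
\begin{enumerate}
\item All players are to be silent for $L$ stages.
\item If they are, they follow $\sigma$ for the next $H$ stages.
\item Otherwise the silent period ends right after the first violation. Let $i$ be the violator with the smallest index. For the next $H$ stages, $i$ is silent and the others follow $\pi^{(i)}_{-i}$, started afresh.
\end{enumerate}
The profile $\mathcal L_0(\sigma)$ first plays a Nash equilibrium of the $H$-stage game with initial law $\rho_0$ and payoffs $G_{i,0}$. It then plays $\mathcal L(\sigma)$.
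\end{definition}

Both are $\ell$-window profiles. The counter stores the current phase and the time spent in it.

\subsection{Nash Approximation Gap}
\begin{example}
Assumption~\ref{ass:info} covers the following models with public actions. In each, all players may control the transitions, and every reward may depend on the entire state.
\begin{enumerate}
\item \emph{One-sided information.} Here $M=1$, one player has an arbitrary private sensor, and the others see only the public signal.
\item \emph{Hierarchies.} Here $M=1$ and each player sees the signals of all players of lower rank.
\item \emph{Independent types.} Each cluster has at most one member, who observes its component exactly or with noise. Compare \cite{OTT}.
\item \emph{One-step delayed sharing.} Here $M=1$, $f^1_0$ is the identity, and the maps $h_i$ are arbitrary.
\end{enumerate}
In the first three, beliefs generally depend on strategies. If a player sees a binary state, the rules $a_{i,t}=s_t$ and $a_{i,t}=1-s_t$ lead to opposite inferences from the same common history.
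\end{example}

\begin{theorem}[Discount-free approximation]\label{thm:main}
Suppose Assumptions~\ref{ass:info}--\ref{ass:mix} hold. There is a constant $C$, independent of $\delta$, $\rho_0$ and the rewards, such that the following holds for all $\ell\ge\ell_0$, with
\[
\varepsilon(\ell):=C\Bigl(\frac{\log\ell}{\ell}\Bigr)^{1/3}.
\]
\begin{enumerate}
\item[(a)] For every $\delta\in[0,1)$ and every Nash equilibrium $\sigma$ of $\mathcal G^\delta_\ell$,
\[
\mathrm{Gap}^\delta\bigl(\mathcal L_0(\sigma)\bigr)\le\varepsilon(\ell).
\]
\item[(b)] Let $\sigma$ be any Nash equilibrium of $\mathcal G^1_\ell$, and put $\pi:=\mathcal L(\sigma)$ and $g_i:=v_i/H$. Start from any history of states, readings and actions that ends at the beginning of a stage. Let $\bar r_{i,T}$ be the average reward of $i$ over the next $T$ stages. Then, for all $i$, all $T\ge1$ and all continuation strategies $\pi_i'$,
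\begin{align*}
\E^{\pi}[\bar r_{i,T}]&\ge g_i-\varepsilon(\ell)-3\ell/T,\\
\E^{\pi_i',\pi_{-i}}[\bar r_{i,T}]&\le g_i+\varepsilon(\ell)+3\ell/T.
\end{align*}
\end{enumerate}
\end{theorem}

Part (b) conditions on the complete history. It therefore holds whatever beliefs the players have, on or off the equilibrium path.

\begin{corollary}[Uniform equilibrium]\label{cor:uniform}
Under Assumptions~\ref{ass:info}--\ref{ass:mix}, there is a vector that is a uniform equilibrium payoff for every initial law. The supporting profiles can be taken to be finite-window profiles.
\end{corollary}

\begin{remark}
Assumption~\ref{ass:mix} cannot simply be dropped from the corollary. The zero-sum game of \cite[Theorem~2.5]{Zil} has public actions and signals, so it satisfies Assumption~\ref{ass:info} once the last signal is stored in the state. Its discounted values do not converge as $\delta\to1$.
\end{remark}

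Theorem~\ref{thm:main} rests on two lemmas. The first says that a silent period erases the effect of the initial state and the value of the discarded signals.

\begin{lemma}[Restart]\label{lem:restart}
Suppose Assumptions~\ref{ass:info}--\ref{ass:mix} hold. Let $\ell\ge\ell_0$ and $\delta\in[0,1]$, and let $\sigma$ be a Nash equilibrium of $\mathcal G^\delta_\ell$. For every initial state $s_0$, every player $i$, and every strategy $\pi_i$ of the POMG that is silent for $L$ stages,
\[
\E^{\sigma}_{s_0}[G_{i,L}]\ge v_i-1,\qquad
\E^{\pi_i,\sigma_{-i}}_{s_0}[G_{i,L}]\le v_i+1 .
\]
\end{lemma}

The second implies that no private information makes it much better to break the silence. Given an initial state, strategies $\pi_{-i}$ and a feasible $x$, let $J_u(x)$ be the maximum of $\E[G_{i,u}\mid X_u=x]$ over the continuation strategies of $i$.

\begin{lemma}[Security]\label{lem:security}
Suppose Assumptions~\ref{ass:info}--\ref{ass:mix} hold. Let $\ell\ge\ell_0$ and $\delta\in[0,1]$. For every player $i$, every initial state, all strategies $\pi_{-i}$ and every feasible value $x$ of $X_L$,
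\[
J_L(x)\ge W_i-\Delta,\qquad \Delta:=C\,H^{2/3}(\log H)^{1/3}.
\]
\end{lemma}

All proofs are given in Section~\ref{sec:proofs}.

\section{Conclusion}
With public actions, positive transitions and information that is nested within independent clusters, a public counter and a window of length $O(\varepsilon^{-3}\log(1/\varepsilon))$ support an $\varepsilon$-Nash equilibrium at every discount factor. No restriction on signaling is needed. We do not claim that the exponent is optimal, or that the finite games involved can be solved efficiently. The argument does not cover hidden actions or longer sharing delays, and it does not characterize the full set of equilibrium payoffs.

\onecolumn
\section{Proofs}\label{sec:proofs}

We repeatedly use the pathwise bound
\begin{equation}\label{eq:shift}
|G_{i,u}-G_{i,u+k}|\le k .
\end{equation}
To verify it, write the difference as a linear combination of stage rewards. The coefficients sum to zero. Only the first $k$ can be positive, and each is at most $1$. So the positive and the negative coefficients each have total size at most $k$, and the rewards lie in $[0,1]$.

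\paragraph{Proof of Lemma~\ref{lem:forget}}
For $t_0\le t<t_2$, let $b_t(s')$ be the probability that the constraints at times $t+1,\dots,t_2$ hold, given $s^m_{t+1}=s'$. This function is not identically zero, because transitions are positive and every reading is possible in some state. The conditioned state process is Markov, with kernel
\[
Q_t(s,s')=\frac{\Tr^m(s'\mid s,a_t)\,b_t(s')}{\sum_{s''}\Tr^m(s''\mid s,a_t)\,b_t(s'')}
\ \ge\ \theta\,\frac{b_t(s')}{\sum_{s''}b_t(s'')} .
\]
All rows share a part of mass $\theta$, so each step contracts total variation by the factor $1-\theta$. \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:factor}}
Let $\mathcal I_m$ be the set of insiders of cluster $m$. For $\omega^m_t$ starting at the given initial state, define
\begin{equation}\label{eq:w}
w^m_x(\omega^m_t):=\prod_{k<t}\Bigl[\Em^m(z^m_k\mid s^m_k)\,
\one\{f^m_{k(m)}(z^m_k)=x^m_k\}\,
\Tr^m(s^m_{k+1}\mid s^m_k,a_k)
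\prod_{j\in\mathcal I_m}\pi_j(a_{j,k}\mid\text{information of $j$ at stage $k$})\Bigr].
\end{equation}
The information of $j\in\mathcal I_m$ is determined by the readings of component $m$, the public signals and the actions. Hence $w^m_x$ depends on $x$ only through $(x^m_k,y_k,a_k)_{k<t}$. The action probabilities of $i$ and of the remaining opponents are functions of $x$. Writing $F(x)$ for their product, we have
\begin{equation}\label{eq:factor}
\Prob\bigl(X_t=x,\ (\omega^m_t)_m\bigr)=F(x)\prod_m w^m_x(\omega^m_t).
\end{equation}
The claim follows with $\mu^m_x:=w^m_x/|w^m_x|$, where $|w^m_x|$ is the total mass. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:main}}
Fix $i$ and $\delta\in[0,1]$, and put $g_i:=v_i/\Lambda\in[0,1]$ and $R:=2L+1+\Delta$.

\emph{One cycle.} Condition on the entire history up to the start of a cycle, including the current state $s_0$, and restart time at $0$. Let $\zeta\le L$ be the stage at which the silent period is over, so that the cycle has length $\zeta+H$. Define its excess reward by
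\[
Y:=\sum_{t<\zeta+H}\delta^t\bigl(r_i(s_t,a_t)-g_i\bigr)
=\sum_{t<\zeta}\delta^t\bigl(r_i(s_t,a_t)-g_i\bigr)+\delta^\zeta\,(G_{i,\zeta}-v_i).
\]
Since $(1-\delta^\zeta)\Lambda\le L(1-\delta)\Lambda\le L$, we have
\begin{equation}\label{eq:Y}
|Y-(G_{i,\zeta}-v_i)|\le2L .
\end{equation}
We claim that
\begin{equation}\label{eq:cycle}
\E[Y]\ge-R\ \text{ if all players conform},\qquad
\E[Y]\le R\ \text{ if all players other than $i$ conform}.
\end{equation}
The first bound follows from \eqref{eq:Y} and Lemma~\ref{lem:restart}.

For the second, it suffices to consider a pure strategy of $i$ within the cycle. Let $A$ be the event that it breaks the silence. On $A$ the opponents start $\pi^{(i)}_{-i}$ afresh. Conditioning on the complete history at stage $\zeta$ and using \eqref{eq:W} gives
\[
\E[G_{i,\zeta}]\le\Prob(A)\,W_i+\E[\one_{A^c}G_{i,L}].
\]
Now consider a second strategy $\pi_i$, which is silent for $L$ stages. From $X_L$ it determines whether the first strategy would have broken the silence. If not, it continues as the first strategy does. If so, it plays a continuation that attains $J_L(X_L)$ against $\sigma_{-i}$. The two plays coincide until a violation, so the second case has probability $\Prob(A)$. By Lemmas~\ref{lem:security} and~\ref{lem:restart},
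\[
\Prob(A)(W_i-\Delta)+\E[\one_{A^c}G_{i,L}]\ \le\ \E^{\pi_i,\sigma_{-i}}_{s_0}[G_{i,L}]\ \le\ v_i+1 .
\]
Thus $\E[G_{i,\zeta}]\le v_i+1+\Delta$, and \eqref{eq:Y} completes the proof of \eqref{eq:cycle}. By \eqref{eq:param}, we can choose the constant in $\varepsilon(\ell)$ so that $2R/H\le\varepsilon(\ell)$.

\emph{Part (a).} A deviation gains nothing in the first $H$ stages, where a Nash equilibrium is played. The $k$-th cycle starts no earlier than stage $kH$. By \eqref{eq:cycle}, the quantity $\E\sum_{t\ge H}\delta^t(r_i(s_t,a_t)-g_i)$ is at most $R\delta^H/(1-\delta^H)$ under any deviation. It is at least $-R\delta^H/(1-\delta^H)$ when all conform. Since $\Lambda\ge H\delta^H$,
\[
\mathrm{Gap}^\delta(\mathcal L_0(\sigma))\le\frac{2R(1-\delta)\delta^H}{1-\delta^H}
=\frac{2R\,\delta^H}{\Lambda}\le\frac{2R}{H}\le\varepsilon(\ell).
\]

\emph{Part (b).} Here $\delta=1$. Every cycle has length between $H$ and $\ell$, so \eqref{eq:cycle} also holds with $\min\{R,\ell\}$ in place of $R$. At most $T/H+1$ cycles start in the next $T$ stages. Whether a cycle is one of them is determined when it starts, so \eqref{eq:cycle} can be summed over these cycles. The cycle already in progress, and the part of the last cycle beyond the horizon, each change the total excess by at most $\ell$. The expected total excess over the $T$ stages is therefore at most $RT/H+3\ell$ under any deviation, and at least $-RT/H-3\ell$ under $\pi$. Divide by $T$. \hfill$\square$

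\paragraph{Proof of Lemma~\ref{lem:restart}}
Consider the first $L$ stages, in which all players are silent. The components are then independent. Let $O$ be the list of all observations of $i$ in these stages, and let $O'$ be the list of signals that $i$ retains. Let $Z$ consist of $s_L$ and the signals retained by all players. Then $O'$ is a function of $O$, and also of $Z$. Write $P$ for the law started at $s_0$ and $P^\circ$ for the law started at $s^\circ$.

No signal from before stage $N$ is retained. Lemma~\ref{lem:forget}, with no constraints, and \eqref{eq:N} give
\begin{equation}\label{eq:tv1}
\|P(Z\in\cdot)-P^\circ(Z\in\cdot)\|_{\mathrm{TV}}\le M(1-\theta)^N\le\frac1{2H}.
\end{equation}
Under $\sigma$, the conditional expectation of $G_{i,L}\in[0,H]$ is a function of $Z$. This proves the first inequality of the lemma.

Next fix a component $m$, and let $k:=k(m)$, $t_0:=(k+1)N$ and $t_1:=(k+2)N\le L$. The staggered windows have two consequences.
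\begin{itemize}
\item From stage $t_0$ on, player $i$ retains everything that $i$ sees of component $m$.
\item Before stage $t_1$, every retained signal of component $m$ has level at most $k$, so it is part of $O'$.
\end{itemize}
By the second, the part of $Z$ that belongs to component $m$ is a function of $O'$ and of $\Xi:=((z^m_t)_{t_1\le t<L},s^m_L)$. By the first and the Markov property, both $P(\Xi\in\cdot\mid O)$ and $P^\circ(\Xi\in\cdot\mid O')$ are mixtures over $s$ of the same laws
\[
\Prob\bigl(\Xi\in\cdot\ \big|\ s^m_{t_0}=s,\ (x^m_t)_{t_0<t<L}\bigr).
\]
These laws depend on $s$ only through the conditional law of $s^m_{t_1}$. By Lemma~\ref{lem:forget}, any two are within $(1-\theta)^N$. Positivity of the transitions ensures that $O'$ has the same support under $P$ and $P^\circ$. Summing over the independent components, we get
\begin{equation}\label{eq:tv2}
\|P(Z\in\cdot\mid O)-P^\circ(Z\in\cdot\mid O')\|_{\mathrm{TV}}\le\frac1{2H}.
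\end{equation}

Define a strategy for $i$ in $\mathcal G^\delta_\ell$ as follows. At stage $L$, draw a fictitious $O$ from $P(\cdot\mid O')$, and then follow $\pi_i$. The resulting law of $(O,Z)$ is $P^\circ(O')P(O\mid O')P^\circ(Z\mid O')$. By \eqref{eq:tv1} and \eqref{eq:tv2}, it is within $1/H$ of $P(O')P(O\mid O')P(Z\mid O)$, which is the law in the POMG. Given $(O,Z)$, the next $H$ stages have the same law in both games. Since $\sigma$ is an equilibrium, the new strategy earns at most $v_i$. Hence $\pi_i$ earns at most $v_i+1$. \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:security}}
Fix $i$, the initial state and $\pi_{-i}$, and write $G_u$ for $G_{i,u}$. Put $K:=\lceil(H/N)^{2/3}\rceil$. Let $\underline J_u$ be the minimum of $J_u(x)$ over feasible $x$. We will relate $\underline J_u$ to $\underline J_{u+K}$. To this end, fix $u\ge L$ and a feasible value $x$ of $X_u$.

\medskip\noindent\emph{Step 1: imitating the continuation after $x$.}
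Suppose that play begins in an arbitrary state $\hat s$, at a stage that we label $u$. Let $X_t$ denote $x$ followed by the actual observations of $i$ and the actual joint actions. Assume for now that each component $m$ has an independent source of randomness, seen by its insiders and not by $i$. For each $m$, maintain a \emph{record} $\omega^m_t$ as follows.
\begin{enumerate}
\item The past of $\omega^m_u$ is the past of a sample from $\mu^m_x$. Its last entry is the actual state $\hat s^m$.
\item After each stage, the actual reading and the new actual state are appended.
\item A time $\kappa_m$ is drawn uniformly from $\{u+1,\dots,u+K\}$. At the beginning of stage $\kappa_m$, the entire past of the record is replaced by the past of a fresh sample from $\mu^m_{X_{\kappa_m}}$. The last entry remains the actual state.
\end{enumerate}
In the \emph{imitation}, each insider $j$ of cluster $m$ follows $\pi_j$ as if the earlier readings of component $m$ were those in the record, and the earlier public signals and actions were those in $X_t$. Every other opponent $j$ follows $\pi_j$ on the history that $X_t$ determines for $j$.

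The opponents can carry this out. The history $x$ is fixed in advance. An insider needs only the sampled pasts and that insider's own actual observations, and can compute $\mu^m_{X_t}$ by Lemma~\ref{lem:factor}. The other entries of a record, and the records of components without insiders, serve only the analysis. Step 2 shows that $X_t$ remains feasible.

\medskip\noindent\emph{Step 2: the law of the imitation.}
Fix $\hat s$ and a pure continuation strategy $\beta$ of $i$. Let $\widehat\E$ denote expectation under the imitation and $\beta$. Let $\Prob$ and $\E$ refer to the true continuation under $(\beta,\pi_{-i})$, given $X_u=x$. We compute the density of $(X_{u+K},(\omega^m_{u+K})_m)$ under the imitation with respect to $\Prob$.

The sources are independent, and the insiders of cluster $m$ use only their own record and $X_t$. So the probabilities in the imitation factor as in \eqref{eq:factor}, and it suffices to track the factor of one component. In \eqref{eq:w}, the last state appears only in the last transition probability. Hence
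\begin{equation}\label{eq:last}
w^m_{X_t}(\omega^m_t)=|w^m_{X_t}|\;\mu^m_{X_t}(\text{past of }\omega^m_t)\;\Tr^m(s^m_t\mid s^m_{t-1},a_{t-1}).
\end{equation}
By \eqref{eq:last} at $t=u$, the initialization multiplies $w^m$ by
\[
\phi^m:=\frac{\one\{s^m_u=\hat s^m\}}{\Tr^m(s^m_u\mid s^m_{u-1},a_{u-1})}\le\theta^{-1}.
\]
Each ordinary stage contributes the same terms as in \eqref{eq:w}. So if $\kappa_m=k$, the factor just before the replacement is $w^m_{X_k}\phi^m$. Summing over the old past leaves $|w^m_{X_k}|\,\nu^m_k(s^m_k)$, where
\[
\nu^m_k(s):=\sum_{\omega^m_k}\mu^m_{X_k}(\omega^m_k)\,\phi^m\,\one\{s^m_k=s\},
\qquad
\lambda^m_k:=\sum_s\nu^m_k(s)\le\theta^{-1}.
\]
Both $\nu^m_k$ and $\lambda^m_k$ are determined by $X_k$. Now multiply by the probability of the new past and apply \eqref{eq:last} at $t=k$. The factor becomes $w^m_{X_k}D^m_k$, evaluated on the new record, with
\[
D^m_k:=\frac{\nu^m_k(s^m_k)}{\Tr^m(s^m_k\mid s^m_{k-1},a_{k-1})}\in[0,\theta^{-2}].
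\]
Later stages again contribute the terms in \eqref{eq:w}. Thus the imitation is absolutely continuous with respect to $\Prob$ at every stage, and $X_t$ stays feasible. Averaging over the independent times $\kappa_m$, the required density is
\[
D=\prod_m D^m,\qquad D^m:=\frac1K\sum_{k=u+1}^{u+K}D^m_k .
\]
From stage $u+K$ on, the imitation and the true continuation have the same dynamics. Therefore $\widehat\E[G_{u+K}]=\E[D\,G_{u+K}]$.

We next show that $D$ is nearly a function of $X_{u+K}$. Under $\Prob$, given everything up to and including $a_{k-1}$, the state $s^m_k$ has law $\Tr^m(\cdot\mid s^m_{k-1},a_{k-1})$. So $D^m_k$ has conditional mean $\lambda^m_k$. The variables $D^m_k-\lambda^m_k$ are thus martingale differences bounded by $\theta^{-2}$. With $\lambda^m:=K^{-1}\sum_k\lambda^m_k$, their orthogonality gives $\E|D^m-\lambda^m|\le\theta^{-2}K^{-1/2}$. All the $D^m$ and $\lambda^m$ lie in $[0,\theta^{-2}]$, so
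\[
\E\Bigl|D-\prod_m\lambda^m\Bigr|\le M\theta^{-2M}K^{-1/2}.
\]
The product $\prod_m\lambda^m$ is a function of $X_{u+K}$. Hence $\bar D:=\E[D\mid X_{u+K}]$ satisfies
\[
0\le\bar D\le\theta^{-2M},\qquad\E[\bar D]=1,\qquad\E|D-\bar D|\le2M\theta^{-2M}K^{-1/2}.
\]
Since $0\le G_{u+K}\le H$ and $\E[G_{u+K}\mid X_{u+K}]\le J_{u+K}(X_{u+K})$, we obtain
\begin{equation}\label{eq:upper}
\widehat\E[G_{u+K}]\le\E\bigl[\bar D\,J_{u+K}(X_{u+K})\bigr]+CHK^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: producing the shared randomness.}
We show that some $\hat s$ and $\beta$ satisfy
\begin{equation}\label{eq:lower}
\widehat\E[G_{u+K}]\ge W_i-C(u+K)N .
\end{equation}
For this we turn the imitation into strategies that are admissible in \eqref{eq:W}.

Each component needs three samples: two pasts and the time $\kappa_m$. Each has at most $\Omega:=K+(|\mathcal S||\mathcal Z|)^{u+K}$ possible values. By rounding probabilities, any law on $\Omega$ points can be sampled within total variation $1/H$ from $\lceil\log_2(\Omega H)\rceil$ uniform bits. Since $u\ge L\ge\log H$, a seed of $B\le C(u+K)$ bits suffices for all three samples.

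The opponents begin by staying silent for $U:=2NB$ stages. The odd stages among these are split into $B$ batches of size $N$. Consider a component $m$ that has insiders, and let $f$ be the signal map of its lowest-ranked insider. By the definition of an insider, there are readings $z',z''$ with
\[
f^m_{k(m)}(z')=f^m_{k(m)}(z'')=:\xi,\qquad f(z')\ne f(z'').
\]
Each batch yields one seed bit for component $m$, namely the parity of the number of its stages with $f(z^m_t)=f(z')$. By nestedness, every insider of cluster $m$ can compute it.

Fix any initial state and any pure strategy of $i$. Let $\mathcal F$ be generated by the observations of $i$ and the actions before stage $U$, together with the states at stages $0,2,\dots,U$. The actions in this phase are functions of the observations of $i$. Therefore, given $\mathcal F$, the readings $z^m_t$ at odd stages are independent across $t$ and $m$. The conditional law of $z^m_t$ is proportional to
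\[
\one\{f^m_{k(m)}(z)=x^m_t\}\sum_{s}\Tr^m(s\mid s^m_{t-1},a_{t-1})\,\Em^m(z\mid s)\,\Tr^m(s^m_{t+1}\mid s,a_t).
\]
These weights sum to at most $1$, and each nonzero weight is at least $\theta^2e_*=c$. So whenever $x^m_t=\xi$, both $z'$ and $z''$ have conditional probability at least $c$. It follows that a seed bit $b$ satisfies
\[
\bigl|\E[(-1)^b\mid\mathcal F]\bigr|\le(1-c)^{\#\{t\text{ in its batch}\,:\ x^m_t=\xi\}} .
\]
At each stage $t\ge1$, given the earlier stages, the event $x^m_t=\xi$ has probability at least $\theta e_*\ge c$. The right side therefore has expectation at most $(1-c^2)^N\le1/(2MH)$. There are at most $MB$ seed bits, and they are independent given $\mathcal F$. Jointly with $\mathcal F$, they are thus within total variation $B/H$ of uniform bits that are independent of $\mathcal F$.

From stage $U$ on, let the opponents play the imitation with these seeds, acting arbitrarily if a required law is undefined. These are behavioral strategies that use no outside correlation. By \eqref{eq:W}, some initial state and some pure strategy of $i$ earn at least $W_i$ against them in the block starting at stage $0$. By \eqref{eq:shift}, they earn at least $W_i-U-K$ in the block starting at stage $U+K$.

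Play from stage $U$ on depends on the earlier stages only through $\mathcal F$ and the seeds. Replacing the seeds by independent uniform bits changes the expected block reward by at most $B$. Replacing the rounded samples by exact ones changes it by at most $3M$. After both replacements, choose a realization of $\mathcal F$ on which the conditional expected reward is at least its mean. This fixes a state $\hat s$ at stage $U$ and a pure continuation $\beta$. Relabeling stage $U$ as $u$, we get
\[
\widehat\E[G_{u+K}]\ge W_i-U-K-B-3M,
\]
which implies \eqref{eq:lower}.

\medskip\noindent\emph{Step 4: the recursion.}
Take $\hat s$ and $\beta$ from Step 3, and let $\E$ again refer to the true continuation after $x$. By \eqref{eq:upper} and \eqref{eq:lower},
\[
\E\bigl[\bar D\,J_{u+K}(X_{u+K})\bigr]\ge W_i-\eta_u,\qquad
\eta_u:=C\bigl((u+K)N+HK^{-1/2}\bigr).
\]
In the true continuation, player $i$ can follow $\beta$ for $K$ stages and then play optimally for $G_{u+K}$. Put $p:=\theta^{2M}$. The weight $1-p\bar D$ is nonnegative and has mean $1-p$. Using \eqref{eq:shift},
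\begin{align*}
J_u(x)&\ge\E[J_{u+K}(X_{u+K})]-K\\
&=p\,\E\bigl[\bar D\,J_{u+K}(X_{u+K})\bigr]+\E\bigl[(1-p\bar D)\,J_{u+K}(X_{u+K})\bigr]-K\\
&\ge p\,(W_i-\eta_u)+(1-p)\,\underline J_{u+K}-K .
\end{align*}
This holds for every $u\ge L$ and every feasible $x$. Hence $d_u:=W_i-\underline J_u$ satisfies
\[
d_u\le p\,\eta_u+K+(1-p)\,d_{u+K}.
\]
Since $|d_u|\le H$, iterating gives
\[
d_L\le\sum_{k\ge0}(1-p)^k\,(p\,\eta_{L+kK}+K)\le C\bigl((L+K)N+HK^{-1/2}\bigr).
\]
Finally, $L\le CN$, $N\le C\log H$ and $K=\lceil(H/N)^{2/3}\rceil$. The right side is therefore at most $CH^{2/3}(\log H)^{1/3}$. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:uniform}}
For each $\ell\ge\ell_0$, take $\pi^\ell$ and $g^\ell$ from Theorem~\ref{thm:main}(b). Neither depends on $\rho_0$. Let $g$ be a limit point of the vectors $g^\ell\in[0,1]^n$. Given $\varepsilon>0$, choose $\ell$ with $\|g^\ell-g\|_\infty\le\varepsilon/4$ and $\varepsilon(\ell)\le\varepsilon/4$. For $T\ge12\ell/\varepsilon$, part (b) shows that $\pi^\ell$ is an $\varepsilon$-Nash equilibrium of the $T$-stage game, with payoffs within $\varepsilon$ of $g$.

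For discounted payoffs, use the identity
\[
V_i^\delta=(1-\delta)^2\sum_{T\ge1}T\delta^{T-1}\,\E[\bar r_{i,T}].
\]
It gives the bounds of part (b) for $V^\delta_i$, with $3\ell(1-\delta)$ in place of $3\ell/T$. The same conclusion follows whenever $1-\delta\le\varepsilon/(12\ell)$. \hfill$\square$

\end{document}
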